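\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sens}{sens}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cube}{\{0,1\}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{VC-Dimension vs Fourier Weight:\\ A robust uncertainty principle on the Boolean cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

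\begin{document}
\maketitle

\begin{abstract}
Let $f:\{0,1\}^n\to\mathbb C$ be a non-zero function whose support has VC-dimension at most $d$, where $1\le d\le n$, or merely has at most $(en/d)^d$ points. We prove that every family $\mathcal B\subseteq2^{[n]}$ carrying an $\eta$ fraction of the Fourier weight of $f$ satisfies
\[
\mathrm{VC}(\mathcal B)\ge\frac n2-\sqrt{dn}-O\Big(d\log\frac{en}d+\sqrt{n\log(1/\eta)}\Big).
\]
For fixed $\eta\in(0,1)$, real-valued examples show that this is optimal up to $O(\sqrt n)$ when $d\le\sqrt n/\log n$, and up to $o(\sqrt{dn})$ whenever $d\to\infty$ and $d=o(n)$. The theorem is a robust counterpart of the VC uncertainty principle of Chang and Fang. Up to the error term, it also replaces the Hamming ball in the uncertainty principle of Polyanskiy and Samorodnitsky by an arbitrary family of the same VC-dimension. The proof couples $f$ with its Fourier transform and applies a Sauer--Shelah lemma for Santha--Vazirani sources.

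We also locate a phase transition for sensitivity. For fixed $\alpha$, the least sensitivity of a non-zero Boolean function whose support has VC-dimension at most $\alpha n$ is $(1-2\alpha)n+O(n^{2/3})$ if $0<\alpha\le1/2$, and $\Theta_\alpha(\sqrt n)$ if $1/2<\alpha<1$.
\end{abstract}

\section{Introduction}

Write the Fourier expansion of $f:\cube^n\to\C$ as $f=\sum_{S\subseteq[n]}\hat f(S)\chi_S$, where $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Points of the cube will be identified with subsets of $[n]$, so that both $\supp(f)$ and $\Spec(f)=\{S:\hat f(S)\ne0\}$ are set families. A family $\cA$ \emph{shatters} $T$ if $\{A\cap T:A\in\cA\}=2^T$. Its \emph{VC-dimension} $\VC(\cA)$ is the largest size of a shattered set, and we abbreviate $\VC(\supp(f))$ to $\VC(f)$. All logarithms are natural.

Chang and Fang~\cite{CF} asked what a bound on $\VC(f)$ forces on the spectrum of $f$. For non-zero $f:\cube^n\to\cube$ they proved
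\begin{equation}\label{eq:CF}
\VC(f)+\deg(f)\ge n,\qquad \VC(f)+\VC(\Spec(f))\ge n.
\end{equation}
These inequalities count every non-zero coefficient, however small. Applications of Fourier analysis usually discard a small part of the spectrum, and so depend on the \emph{Fourier weight}
\[
W_f(\cB):=\frac{\sum_{S\in\cB}|\hat f(S)|^2}{\sum_{S\subseteq[n]}|\hat f(S)|^2},\qquad \cB\subseteq2^{[n]}.
\]
The second inequality in~\eqref{eq:CF} does not survive this change. If $f$ is supported on one point, then $\VC(\Spec(f))=n$, but a Hamming ball of radius $n/2+O(\sqrt n)$ carries $99\%$ of the weight. This leads to the following question.

\begin{problem}\label{prob:main}
Suppose that $\VC(f)\le d$. How small can the VC-dimension of a family be if it carries a constant fraction of the Fourier weight of $f$?
\end{problem}

We answer it for $d=o(n)$. The lower bound needs only the size of the support.

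\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le d\le n$ and $0<\eta\le1$, and let $f:\cube^n\to\C$ be non-zero with $|\supp(f)|\le(en/d)^d$. If $W_f(\cB)\ge\eta$, then
\[
\VC(\cB)\ge\frac n2-\sqrt{dn}-Cd\log\frac{en}d-3\sqrt{n\log\frac1\eta}.
\]
\end{theorem}

By the Sauer--Shelah lemma~\cite{Sauer,Shelah}, the hypothesis holds whenever $\VC(f)\le d$. Let $V_\eta(n,d)$ be the minimum of $\VC(\cB)$ over all non-zero $f:\cube^n\to\C$ with $\VC(f)\le d$ and all $\cB$ with $W_f(\cB)\ge\eta$.

\begin{corollary}[VC-dimension vs Fourier weight]\label{cor:value}
Fix $\eta\in(0,1)$. For integers $1\le d\le n/2$,
\[
V_\eta(n,d)=\frac n2-\sqrt{dn}+O_\eta\Big(\sqrt n+d\log\frac{en}d\Big).
\]
The error is $O_\eta(\sqrt n)$ if $d\le\sqrt n/\log n$, and is $o(\sqrt{dn})$ if $d\to\infty$ and $d=o(n)$.
\end{corollary}

\begin{remark}
The Donoho--Stark inequality~\cite{DS} gives $|\supp(f)|\,|\cB|\ge\eta2^n$. Combining it with the Sauer--Shelah lemma yields
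\begin{equation}\label{eq:classical}
\VC(\cB)\ge\frac n2-\sqrt{\frac n2\Big(d\log\frac{en}d+\log\frac1\eta\Big)},
\end{equation}
in which the deviation from $n/2$ is too large by a factor of order $\sqrt{\log(n/d)}$. Under the hypothesis of Theorem~\ref{thm:main}, the estimate for $|\cB|$ is tight up to a constant factor, as indicators of subspaces show. So the theorem cannot be proved by bounding $|\cB|$. It says that $\cB$ shatters a larger set than its cardinality guarantees.
\end{remark}

\medskip
\noindent\textbf{Hamming balls and sparse polynomials.}
The closest earlier result is the uncertainty principle of Polyanskiy and Samorodnitsky~\cite{PS}. Let $h$ be the binary entropy function and fix $\alpha,\beta\in(0,1/2)$. They showed that if $|\supp(f)|\le e^{nh(\alpha)}$ and
\begin{equation}\label{eq:circle}
\beta<\frac12-\sqrt{\alpha(1-\alpha)},
\end{equation}
then the Hamming ball of radius $\beta n$ has exponentially small Fourier weight. They also showed that this range is optimal. For related work on low-degree functions and small sets, see~\cite{FT,KS,Weinberger}. The proof in~\cite{PS} uses hypercontractivity, and relies on the fact that the characters in a ball span the low eigenspaces of the Laplacian.

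Theorem~\ref{thm:main} gives exponentially small weight to \emph{every} family of VC-dimension at most $\beta n$, provided that $\beta<1/2-\sqrt\alpha-C\alpha\log(e/\alpha)$. This agrees with~\eqref{eq:circle} up to $o(\sqrt\alpha)$ as $\alpha\to0$. We do not obtain the exact threshold for fixed $\alpha>0$; see Problem~\ref{prob:circle}.

Exchanging $f$ and $\hat f$ turns the theorem into a Gaussian tail bound for sparse polynomials, with no assumption on their degree.

\begin{corollary}[Sparse polynomials]\label{cor:sparse}
Let $1\le d\le n$ and $t\ge0$, and let $f:\cube^n\to\C$ have at most $(en/d)^d$ non-zero Fourier coefficients. If $\cA\subseteq\cube^n$ has $\VC(\cA)\le n/2-\sqrt{dn}-Cd\log(en/d)-t$, then
\[
\sum_{z\in\cA}|f(z)|^2\le e^{-t^2/(9n)}\sum_{z\in\cube^n}|f(z)|^2.
\]
\end{corollary}

\medskip
\noindent\textbf{The method.}
We construct a random pair $(Y,Z)$ in which $Z$ is distributed according to $|f|^2$ and $Y$ according to $|\hat f|^2$. In this coupling, a bit of $Y$ can be predictable only if the corresponding bit of $Z$ is unpredictable. Since $Z$ has little entropy, the bits of $Y$ are nearly unbiased on average, even given $Z$.

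An entropy count at this point would lose the same logarithm as~\eqref{eq:classical}. Instead we prove that a bias of at most $\tau_i$ in coordinate $i$ costs only $\tau_i/2$ in the Sauer--Shelah lemma, provided that $\tau_i$ is fixed in advance. Conditioning on $Z$ allows the $\tau_i$ to depend on $Z$. The biases that exceed these thresholds are controlled by the mutual information between $Y$ and $Z$.

\medskip
\noindent\textbf{Sensitivity.}
The value $n/2$ is also critical when degree is replaced by sensitivity in~\eqref{eq:CF}. For Boolean $f$, let $\sens(f)$ be the maximum, over all $z$, of the number of neighbours $z'$ of $z$ with $f(z')\ne f(z)$. Let $\sigma(n,d)$ be the minimum of $\sens(f)$ over non-zero $f:\cube^n\to\cube$ with $\VC(f)\le d$.

\begin{theorem}[VC-dimension vs sensitivity]\label{thm:sens}
\leavevmode
\begin{enumerate}[(a)]
\item For integers $1\le d\le n/2$, we have $n-2d\le\sigma(n,d)\le n-2d+O(d^{2/3})$.
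\item For fixed $\alpha\in(1/2,1)$, we have $\sigma(n,\lfloor\alpha n\rfloor)=\Theta_\alpha(\sqrt n)$.
\end{enumerate}
\end{theorem}

The lower bounds follow from theorems of Haussler, Littlestone and Warmuth~\cite{HLW} and of Huang~\cite{Huang}. Our contribution is a construction that matches both. It also shows that the minimum degree of a one-inclusion graph can be $(2-o(1))$ times the VC-dimension, which is the largest possible ratio.

\medskip
\noindent\textbf{Sharpness and organization.}
The examples for Corollary~\ref{cor:value} are real-valued. Even for Boolean functions, the coefficient of $\sqrt{dn}$ in Theorem~\ref{thm:main} cannot be replaced by a smaller constant independent of $\eta$.

Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:consequences} derives its dual and two-sided forms. Section~\ref{sec:sens} treats sensitivity. Section~\ref{sec:sharp} gives the sharpness examples, completes the proof of Corollary~\ref{cor:value}, and states two open problems.

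\section{Proof of the main theorem}\label{sec:proof}

We write $H$ for Shannon entropy and $\KL$ for relative entropy. For $q,q'\in[0,1]$, the symbol $\KL(q'\|q)$ refers to the corresponding Bernoulli distributions. Put $t_+=\max\{t,0\}$.

\subsection{A Sauer--Shelah lemma for Santha--Vazirani sources}

Let $\tau\in[0,1]^n$. Following Santha and Vazirani~\cite{SV}, call a distribution $\nu$ on $\cube^n$ a \emph{$\tau$-source} if
\[
\frac{1-\tau_i}2\le\nu(y_i=1\mid y_{<i})\le\frac{1+\tau_i}2
\]
for every $i$ and every history $y_{<i}$ of positive probability. The case $\tau=0$ of the next lemma is Pajor's form of the Sauer--Shelah lemma~\cite{Pajor}, and the proof adapts his induction.

\begin{lemma}\label{lem:source}
Let $\nu$ be a $\tau$-source, and let $T\subseteq[n]$ contain each $i$ independently with probability $(1-\tau_i)/2$. Then every $\cB\subseteq\cube^n$ satisfies
\[
\nu(\cB)\le\Pr(\cB\text{ shatters }T).
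\]
In particular, if $\cB$ is nonempty, then
\begin{equation}\label{eq:source}
\nu(\cB)\le\exp\Big(-\frac1{2n}\Big(n-2\VC(\cB)-\sum_i\tau_i\Big)_+^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Put $r=(1-\tau_1)/2$. For $j\in\cube$, let $\cB_j=\{y':(j,y')\in\cB\}$, let $E_j$ be the event that $\cB_j$ shatters $T\setminus\{1\}$, and let $a_j=\Pr(E_j)$.

If $1\notin T$, either event implies that $\cB$ shatters $T$. If $1\in T$, the two events together imply it. Hence
\begin{align*}
\Pr(\cB\text{ shatters }T)&\ge(1-r)\Pr(E_0\cup E_1)+r\Pr(E_0\cap E_1)\\
&=(1-2r)\Pr(E_0\cup E_1)+r(a_0+a_1)\\
&\ge(1-r)\max\{a_0,a_1\}+r\min\{a_0,a_1\}\\
&\ge\nu(y_1=0)\,a_0+\nu(y_1=1)\,a_1.
\end{align*}
Given $y_1=j$, the remaining bits form a $(\tau_2,\ldots,\tau_n)$-source. By induction, the last expression is therefore at least $\nu(\cB)$. Finally, a shattered set has size at most $\VC(\cB)$, and $\E|T|=(n-\sum_i\tau_i)/2$. Thus~\eqref{eq:source} follows from Hoeffding's inequality.
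\end{proof}

\subsection{Coupling a function with its Fourier transform}

We apply the Fourier transform one coordinate at a time, resampling that coordinate at each step. This is the gate-by-gate sampling procedure of Bravyi, Gosset and Liu~\cite{BGL}, applied to $n$ Hadamard gates. We need its conditional distributions in both directions.

\begin{lemma}\label{lem:coupling}
Let $f:\cube^n\to\C$ be non-zero. There are a distribution $P$ on pairs $(Y,Z)\in\cube^n\times\cube^n$ and $[0,1]$-valued functions $p_i,q_i$ of $(Y_{<i},Z_{>i})$, for $i\in[n]$, such that:
\begin{enumerate}[(i)]
\item $Z\in\supp(f)$ almost surely, and $P(Y\in\cB)=W_f(\cB)$ for every $\cB$;
\item $P(Y_i=1\mid Z,Y_{<i})=q_i$ and $P(Z_i=1\mid Y,Z_{>i})=p_i$;
\item $|1-2q_i|\le2\sqrt{p_i(1-p_i)}$ and $h(p_i)+h(q_i)\ge\log2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $f$ so that $\sum_z|f(z)|^2=1$. For $0\le i\le n$, define
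\[
f_i(y_{\le i},z_{>i})=2^{-i/2}\sum_{z_1,\ldots,z_i}(-1)^{y_1z_1+\cdots+y_iz_i}f(z).
\]
Then $f_0=f$ and $|f_n(y)|^2=W_f(\{y\})$. Fix $(y_{<i},z_{>i})$, and let $a,b$ be the values of $f_{i-1}$ when its $i$th argument is $0,1$, respectively. The corresponding values of $f_i$ are $(a+b)/\sqrt2$ and $(a-b)/\sqrt2$. Set
\[
m_i=|a|^2+|b|^2,\qquad p_i=\frac{|b|^2}{m_i},\qquad q_i=\frac{|a-b|^2}{2m_i},
\]
with $p_i=0$ and $q_i=1/2$ if $m_i=0$. The first inequality in (iii) follows from $|\operatorname{Re}(a\bar b)|\le|a||b|$. The second is the entropic uncertainty relation for the two-point Fourier transform~\cite{MU}.

Write $t^{[1]}=t$ and $t^{[0]}=1-t$. For fixed $(y,z)$, put $w_i=|f_i(y_{\le i},z_{>i})|^2$. Then $w_{i-1}=m_ip_i^{[z_i]}$ and $w_i=m_iq_i^{[y_i]}$, so $w_{i-1}q_i^{[y_i]}=w_ip_i^{[z_i]}$. Applying this for $i=1,\ldots,n$ gives
\[
|f(z)|^2\prod_{i=1}^nq_i^{[y_i]}=|f_n(y)|^2\prod_{i=1}^np_i^{[z_i]}.
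\]
Let $P(y,z)$ be this common value. The left side describes sampling $Z$ and then $Y_1,\ldots,Y_n$. The right side describes sampling $Y$ and then $Z_n,\ldots,Z_1$. This proves (i) and (ii).
\end{proof}

\subsection{Estimates in one variable}

For $q\in[0,1]$, define
\[
J(q)=\log2-h(q),\qquad \rho(q)=\frac{|\sqrt q-\sqrt{1-q}|}{\sqrt2}.
\]
If $u=|1-2q|$, then $2\rho(q)^2=1-\sqrt{1-u^2}\ge u^2/2$. Thus Lemma~\ref{lem:coupling}(iii) says that
\begin{equation}\label{eq:onebit}
\rho(q_i)^2\le\min\{p_i,1-p_i\},\qquad J(q_i)\le h(p_i).
\end{equation}
For $\tau\in[0,1]$, let $q^\tau$ be the point of $[\frac{1-\tau}2,\frac{1+\tau}2]$ nearest to $q$. For $s,x\ge0$, let
\[
\Phi_s(x)=\max\big\{0,\ x-s,\ \min\{5x/6,\ 2x-s\}\big\}.
\]
As a function of $x$, this is nondecreasing and $2$-Lipschitz.

\begin{lemma}\label{lem:scalar}
Let $q,q',\tau\in[0,1]$, and put $\delta=\sqrt{\KL(q'\|q)}$, assumed finite. Then
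\begin{enumerate}[(i)]
\item $\rho(q')\le\rho(q)+\delta$;
\item $J(q)\le2\rho(q)^2$ and $J(q')\le J(q)+4\rho(q)\delta+2\delta^2$;
\item $\KL(q\|q^\tau)\le2\,\Phi_{\tau/2}(\rho(q))^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Cauchy--Schwarz and the standard Hellinger bound
\[
(\sqrt{q'}-\sqrt q)^2+(\sqrt{1-q'}-\sqrt{1-q})^2\le\KL(q'\|q).
\]

Regard $J$ and $N:=2\rho^2$ as functions of $u=|1-2q|$. Both functions and their first derivatives vanish at $0$, and
\[
J''=(1-u^2)^{-1},\qquad N''=(1-u^2)^{-3/2}.
\]
Hence $J$ and $N-J$ are nonnegative and nondecreasing in $u$, and therefore in $\rho$. Together with (i), this gives (ii).

For (iii), the left side is zero if $u\le\tau$, so suppose that $u>\tau$. The inequality $v-1\le\frac23(v^{3/2}-1)$ for $v\ge1$ shows that $J''-1\le\frac23(N''-1)$. Integrating twice gives $J-u^2/2\le\frac23(N-u^2/2)$. Consequently,
\begin{align*}
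\KL(q\|q^\tau)=\int_\tau^u\frac{u-v}{1-v^2}\,dv
&\le\frac{(u-\tau)^2}2+\int_0^u\frac{(u-v)v^2}{1-v^2}\,dv\\
&=\Big(1-\frac\tau u\Big)^2\frac{u^2}2+\Big(J-\frac{u^2}2\Big)
\le N\max\Big\{\Big(1-\frac\tau u\Big)^2,\frac23\Big\}.
\end{align*}
Since $\tau<u\le2\rho$ and $2/3\le(5/6)^2$, this is at most
$2\max\{\rho-\tau/2,\,5\rho/6\}^2=2\,\Phi_{\tau/2}(\rho)^2$.
\end{proof}

The next inequality dictates our choice of thresholds.

\begin{lemma}\label{lem:tangent}
Let $L\ge52$, $\alpha=e^{-L}$ and $c=1/(L-2)$. Let $b>0$ and $s=cb/\sqrt\alpha$. Then for all $x\ge0$,
\[
\frac{\Phi_s(x)^2}{1-c}+2cx^2\le c\Big(x^2\log\frac{x^2}{b^2}-x^2+e^2b^2\Big),
\]
where $0\log0=0$.
\end{lemma}

\begin{proof}
We may assume that $x>0$. Put $w=b/(x\sqrt\alpha)$, so that $s=cwx$.

If $cw\ge2$, then $\Phi_s(x)=0$. The claim follows because the minimum of $v(\log(v/b^2)-3)$ over $v>0$ is $-e^2b^2$.

Now let $cw<2$. We have $\log(x^2/b^2)=L-2\log w$ and $c(L-2)=1$. After dropping the term $e^2b^2$, it therefore suffices to prove
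\begin{equation}\label{eq:tangent}
\Phi_s(x)^2/x^2\le(1-c)(1-c-2c\log w).
\end{equation}
If $1/6<cw<2$, the left side is at most $25/36$. Since $c\le1/50$, the right side is at least
\[
(1-c)\big(1-c-2c\log(2/c)\big)\ge0.98\,(0.98-0.04\log100)>3/4.
\]
If $cw\le1/6$, the left side of~\eqref{eq:tangent} is $(1-cw)^2$. The right side minus $(1-cw)^2$ vanishes at $w=1$, and its derivative in $w$ is
\[
\frac{2c}w\,(w-1)\big(1-c(w+1)\big).
\]
On $(0,1/(6c)]$ this has the sign of $w-1$, so the difference is nonnegative there.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eta=W_f(\cB)$. Put
\[
\alpha=\frac dn,\quad L=\log\frac nd,\quad K=d(L+1),\quad\kappa=\log\frac1\eta,\quad D=n-2\VC(\cB).
\]
Thus $|\supp(f)|\le e^K$. If $L<52$, then $K\ge e^{-52}n$, and the theorem is trivial for large enough $C$. So let $L\ge52$ and $c=1/(L-2)$. We prove that
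\begin{equation}\label{eq:goal}
D\le2\sqrt{dn}+14K+5\sqrt{n\kappa}.
\end{equation}

We may assume that $D\ge2\sqrt{dn}$. Lemma~\ref{lem:source} with $\tau=0$ then gives
\begin{equation}\label{eq:size}
2^{-n}|\cB|\le e^{-D^2/(2n)}\le e^{-2d}.
\end{equation}
By Cauchy--Schwarz, each single set has Fourier weight at most $2^{-n}|\supp(f)|$. Hence $\eta\le e^{K-D^2/(2n)}$, that is, $D^2\le2n(K+\kappa)$. This implies~\eqref{eq:goal} if $\kappa>K$, so we also assume that $\kappa\le K$.

\medskip
\noindent\emph{Step 1: conditioning the coupling.}
Take $P,p_i,q_i$ from Lemma~\ref{lem:coupling}, and let $Q=P(\,\cdot\mid Y\in\cB)$. From now on, all expectations and entropies refer to $Q$. The law of $Z$ given $Y$ is unchanged, so $Q(Z_i=1\mid Y,Z_{>i})=p_i$. Define
\[
q_i'=Q(Y_i=1\mid Z,Y_{<i}),\qquad\delta_i=\sqrt{\KL(q_i'\|q_i)}.
\]
The chain rule for relative entropy gives
\begin{equation}\label{eq:delta}
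\sum_i\E\delta_i^2\le\KL(Q\|P)=\kappa.
\end{equation}

Write $\E_i$ for expectation conditional on $Z_{>i}$. Let $x_i=\sqrt{p_i}$ if $\E_ip_i\le1/2$, and $x_i=\sqrt{1-p_i}$ otherwise. Put $b_i=\E_ix_i^2$. Then $b_i\le1/2$ and $h(x_i^2)=h(p_i)$, and~\eqref{eq:onebit} gives $\rho(q_i)\le x_i$. By the chain rule for entropy,
\begin{equation}\label{eq:chain}
\sum_i\E h(b_i)=H(Z),\quad\sum_i\E h(p_i)=H(Z\mid Y),\quad\sum_i\E J(q_i')=n\log2-H(Y\mid Z).
\end{equation}
Since $b\le h(b)$ on $[0,1/2]$, we also have
\begin{equation}\label{eq:xsum}
\sum_i\E x_i^2\le H(Z)\le K.
\end{equation}

\medskip
\noindent\emph{Step 2: an entropy bound.}
Define
\[
\gamma_i=2h(b_i)-\E_i\big[h(p_i)+J(q_i)\big].
\]
The symmetry of mutual information says that $H(Z)-H(Z\mid Y)=H(Y)-H(Y\mid Z)$. Combining this with~\eqref{eq:chain} and~\eqref{eq:size}, we get
\[
\sum_i\E\big[2h(b_i)-h(p_i)-J(q_i')\big]=H(Z)+H(Y)-n\log2\le K-2d.
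\]
Lemma~\ref{lem:scalar}(ii) gives $J(q_i')\le J(q_i)+4x_i\delta_i+2\delta_i^2$. By \eqref{eq:delta}, \eqref{eq:xsum} and Cauchy--Schwarz,
\begin{equation}\label{eq:budget}
\sum_i\E\gamma_i\le K-2d+4\sqrt{K\kappa}+2\kappa\le d(L-1)+6\sqrt{K\kappa}.
\end{equation}

\medskip
\noindent\emph{Step 3: comparison with a source.}
Set
\[
\tau_i=\min\Big\{1,\frac{2cb_i}{\sqrt\alpha}\Big\},\qquad
G_i=\begin{cases}\Phi_{\tau_i/2}(x_i)&\text{if }\tau_i<1,\\0&\text{if }\tau_i=1.\end{cases}
\]
The vector $\tau$ depends only on $Z$. Fix $z$ with $Q(Z=z)>0$, and let $Q_z$ be the law of $Y$ given $Z=z$. Let $\nu_z$ be the $\tau$-source whose successive conditional probabilities are $(q_i')^{\tau_i}$. At histories of $Q_z$-probability zero we use the value $1/2$.

If $\tau_i=1$, then $(q_i')^{\tau_i}=q_i'$. If $\tau_i<1$, then Lemma~\ref{lem:scalar}(i) and (iii) give
\[
\KL\big(q_i'\|(q_i')^{\tau_i}\big)\le2\,\Phi_{\tau_i/2}(x_i+\delta_i)^2\le2(G_i+2\delta_i)^2.
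\]
The distribution $Q_z$ is supported on $\cB$. Hence~\eqref{eq:source} and the chain rule imply
\[
\frac1{2n}\Big(D-\sum_i\tau_i\Big)_+^2\le\log\frac1{\nu_z(\cB)}\le\KL(Q_z\|\nu_z)\le2\sum_i\E\big[(G_i+2\delta_i)^2\mid Z=z\big].
\]
Take square roots and average over $z$. By Jensen's inequality, the triangle inequality in $L^2$, and~\eqref{eq:delta},
\begin{equation}\label{eq:D}
D\le M+2\sqrt{nR}+4\sqrt{n\kappa},\qquad\text{where }M=\sum_i\E\tau_i,\quad R=\sum_i\E G_i^2.
\end{equation}

\medskip
\noindent\emph{Step 4: the cost of one coordinate.}
We claim that for every $i$ and every value of $Z_{>i}$ of positive probability,
\begin{equation}\label{eq:level}
\sqrt\alpha\,\tau_i+\frac{\E_iG_i^2}{1-c}\le c\gamma_i+14\sqrt\alpha\,h(b_i).
\end{equation}
Drop the index $i$ from $b_i,x_i,\tau_i,G_i,\gamma_i$. If $b=0$, all terms vanish, so let $b>0$. Note that $J(q_i)\le2x^2$ by Lemma~\ref{lem:scalar}(ii).

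Suppose first that $\tau<1$. Applying the elementary bounds
\[
v\log(1/v)+v-v^2\le h(v)\le v\log(1/v)+v
\]
to $h(b)$ and $h(x^2)$, respectively, gives
\[
\gamma\ge\E_i\Big[x^2\log\frac{x^2}{b^2}-x^2\Big]-2b^2.
\]
Here $\sqrt\alpha\,\tau=2cb=2c\,\E_ix^2$. So Lemma~\ref{lem:tangent} bounds the left side of~\eqref{eq:level} by $c\gamma+(2+e^2)cb^2$. Since $cb<\sqrt\alpha/2$, the last term is at most $5\sqrt\alpha\,b\le5\sqrt\alpha\,h(b)$.

Suppose next that $\tau=1$. The left side of~\eqref{eq:level} is then $\sqrt\alpha$, and $\sqrt\alpha\le2cb$. Concavity gives $\E_ih(p_i)\le h(b)$. Using $J(q_i)\le h(p_i)$ and $J(q_i)\le2x^2$ in turn, we obtain
\[
\gamma\ge0,\qquad\gamma\ge h(b)-2b.
\]
If $b\le e^{-4}$, then $h(b)\ge4b$, so $c\gamma\ge2cb\ge\sqrt\alpha$. If $b>e^{-4}$, then $h(b)\ge4e^{-4}>1/14$. This proves~\eqref{eq:level}.

\medskip
\noindent\emph{Step 5: summation.}
We have $2\sqrt{\alpha nR}=2\sqrt{dR}\le(1-c)d+R/(1-c)$. Take expectations in~\eqref{eq:level}, sum over $i$, and apply~\eqref{eq:chain} and~\eqref{eq:budget}. This gives
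\[
\sqrt\alpha\,\big(M+2\sqrt{nR}\big)\le(1-c)d+cd(L-1)+6c\sqrt{K\kappa}+14\sqrt\alpha\,K.
\]
Because $c(L-2)=1$, the first two terms on the right add up to $2d$. Dividing by $\sqrt\alpha$ yields
\[
M+2\sqrt{nR}\le2\sqrt{dn}+\frac{6\sqrt{L+1}}{L-2}\sqrt{n\kappa}+14K.
\]
The fraction is less than $1$ for $L\ge52$. Now~\eqref{eq:D} gives~\eqref{eq:goal}.
\end{proof}

\section{Consequences for concentration}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
We may assume that $f$ does not vanish identically on $\cA$. Regard $g=\hat f$ as a function on the cube. Then $|\supp(g)|\le(en/d)^d$ and $\hat g=2^{-n}f$, so
\[
\eta:=W_g(\cA)=\frac{\sum_{z\in\cA}|f(z)|^2}{\sum_z|f(z)|^2}.
\]
Theorem~\ref{thm:main} gives $3\sqrt{n\log(1/\eta)}\ge t$, as required.
\end{proof}

The support condition can also be relaxed to concentration, so that neither side of the principle refers to exact zeros.

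\begin{corollary}[Two-sided form]\label{cor:two-sided}
Let $1\le d\le n$, and let $\cA,\cB\subseteq\cube^n$ with $\VC(\cA)\le d$. Suppose that a non-zero $f:\cube^n\to\C$ satisfies $\sum_{z\in\cA}|f(z)|^2\ge\frac45\sum_z|f(z)|^2$ and $W_f(\cB)\ge\frac45$. Then
\[
\VC(\cB)\ge\frac n2-\sqrt{dn}-Cd\log\frac{en}d-4\sqrt n.
\]
\end{corollary}

\begin{proof}
Let $g=f\mathbf 1_{\cA}$. By Parseval's identity and the triangle inequality,
\[
\sqrt{W_g(\cB)}\ge\sqrt{4/5}-\sqrt{1/5}=\sqrt{1/5}.
\]
Apply Theorem~\ref{thm:main} to $g$, and note that $3\sqrt{\log5}<4$.
\end{proof}

\section{VC-dimension and sensitivity}\label{sec:sens}

For $j\in\cube$, let $\sens_j(f)$ be the sensitivity of $f$ maximized only over inputs with $f(z)=j$. We first build a function with small $\sens_1$ and then take a conjunction of copies. This two-step pattern is familiar from separations between complexity measures; compare the random construction of Gilmer, Saks and Srinivasan~\cite{GSS}.

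\begin{lemma}\label{lem:block}
Let $m$ be sufficiently large, and let $t$ be an integer with $\sqrt{8m\log m}\le t\le m/2$. There is a non-zero $g:\cube^m\to\cube$ with
\[
\VC(g)\le m/2+t,\qquad\sens_0(g)\le t,\qquad\sens_1(g)\le4m^2/t^2.
\]
\end{lemma}

\begin{proof}
Put $\lambda=me^{-t^2/(2m)}\le m^{-3}$. Select each subcube of codimension $t$ independently with probability $\lambda/\binom mt$. Let $g$ be $0$ on the union of the selected subcubes and $1$ elsewhere. Then $\sens_0(g)\le t$, and $g(0,\ldots,0)=1$ with probability at least $1-\lambda$.

Let $T\subseteq[m]$ have size $k>m/2+t$. The expected number of selected subcubes whose fixed coordinates all lie in $T$ is
\[
\lambda\,2^t\frac{\binom kt}{\binom mt}=\lambda\prod_{j=0}^{t-1}\frac{2(k-j)}{m-j}\ge\lambda\Big(1+\frac tm\Big)^t\ge m.
\]
So there is such a subcube with probability at least $1-e^{-m}$. In that case $\supp(g)$ does not shatter $T$.

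For a point $z$, the expected number of selected subcubes within distance $1$ of $z$ is $(t+1)\lambda\le e^{-t^2/(4m)}$. The probability that there are at least $r=\lceil4m^2/t^2\rceil$ of them is at most $e^{-rt^2/(4m)}\le e^{-m}$. If $g(z)=1$, each selected subcube contains at most one neighbour of $z$.

A union bound over $T$ and $z$ shows that $g$ has all the required properties with probability at least $1-\lambda-2(2/e)^m>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
A family $\cA$ spans at most $\VC(\cA)\,|\cA|$ edges of the cube~\cite{HLW}. If $f\ne0$ and $\VC(f)\le d$, some point of $\supp(f)$ therefore has at most $2d$ neighbours in $\supp(f)$. Hence $\sens(f)\ge n-2d$. Huang's inequality $\sens(f)\ge\sqrt{\deg(f)}$~\cite{Huang}, together with~\eqref{eq:CF}, gives $\sens(f)\ge\sqrt{n-d}$. These are the two lower bounds.

For the upper bounds, consider a product of non-zero Boolean functions on disjoint sets of variables. Its VC-dimension and $\sens_1$ are at most the sums of those of the factors. Its $\sens_0$ is at most the maximum over the factors.

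In (a), a subcube of dimension $d$ handles bounded $d$. For large $d$, take $g$ from Lemma~\ref{lem:block} with $t=\lceil d^{2/3}\rceil$ and $m=2d-2t$, and put $f(z)=g(z_1,\ldots,z_m)\prod_{i>m}z_i$. Then $\VC(f)\le d$, $\sens_0(f)\le t$, and
\[
\sens_1(f)\le n-m+4m^2/t^2\le n-2d+2t+16d^{2/3}.
\]

In (b), take $m=\lfloor\sqrt n\rfloor$ and $t=\lfloor(\alpha-1/2)m\rfloor$. Let $f$ be the product of $\lfloor n/m\rfloor$ copies of $g$ and the fewer than $m$ remaining variables. Then $\VC(f)\le\alpha n$, $\sens_0(f)\le t$, and
\[
\sens_1(f)\le\frac nm\cdot\frac{4m^2}{t^2}+m=O_\alpha(\sqrt n).\qedhere
\]
\end{proof}

\begin{remark}
The \emph{one-inclusion graph} of a family is the subgraph of the cube that it induces. By~\cite{HLW}, its minimum degree is at most twice the VC-dimension. Kuzmin and Warmuth~\cite{KW} conjectured that the factor $2$ could be replaced by $1$, which was disproved in~\cite{RBR}. The family constructed in part (a) has VC-dimension at most $d$ and minimum degree $2d-O(d^{2/3})$. Thus no factor smaller than $2$ is possible.
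\end{remark}

\section{Sharpness and open problems}\label{sec:sharp}

Let $\cB_r=\{S\subseteq[n]:|S|\le r\}$, so that $\VC(\cB_r)\le r$. The first example is the usual truncated product function; compare~\cite{PS}.

\begin{proposition}\label{prop:sharp}
Let $1\le d\le n/2$ and $A\ge3$. There is a non-zero real function $f$ supported on $\cB_d$ such that
\[
W_f(\cB_r)\ge(1-2/A)^2\qquad\text{for }r=\frac n2-\sqrt{d(n-d)}+2A\sqrt n.
\]
\end{proposition}

\begin{proof}
Put $a=(d-A\sqrt d)_+/n$ and $g(z)=a^{|z|/2}(1-a)^{(n-|z|)/2}$, with $0^0=1$. Then $g^2$ is the product measure with parameter $a$, and $W_g$ is the product measure with parameter $q=1/2-\sqrt{a(1-a)}$. We have $n\sqrt{a(1-a)}\ge(\sqrt d-A)\sqrt{n-d}$, so $r\ge nq+A\sqrt n$.

By Chebyshev's inequality, $g^2$ gives mass at most $A^{-2}$ to the complement of $\cB_d$, and $W_g$ gives mass at most $A^{-2}$ to the complement of $\cB_r$. For $f=g\mathbf 1_{\cB_d}$, Parseval's identity and the triangle inequality give $\sqrt{W_f(\cB_r)}\ge1-2/A$.
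\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
The lower bound follows from Theorem~\ref{thm:main} and the Sauer--Shelah lemma. For the upper bound, apply Proposition~\ref{prop:sharp} with $A$ large in terms of $\eta$, and use $\sqrt{d(n-d)}\ge\sqrt{dn}-d$.
\end{proof}

For Boolean functions we use the classical arcsine law for Krawtchouk polynomials.

\begin{proposition}\label{prop:boolean}
Let $d\to\infty$ with $d=o(n)$, and let $f$ be the indicator of $\{z:|z|=d\}$. Then $\VC(f)\le d$, and for fixed $\varepsilon\in(0,1)$,
\[
W_f\big(\cB_{n/2-(1-\varepsilon)\sqrt{dn}}\big)\longrightarrow\frac{\arccos(1-\varepsilon)}\pi>0.
\]
\end{proposition}

\begin{proof}
The support lies in $\cB_d$, so $\VC(f)\le d$. The adjacency operator of the cube multiplies $\chi_S$ by $n-2|S|$. If $v_j$ is the indicator of the $j$th layer, scaled to unit norm, the operator maps $v_j$ to
\[
\sqrt{j(n-j+1)}\,v_{j-1}+\sqrt{(j+1)(n-j)}\,v_{j+1}.
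\]
For $j=d+O(1)$, both coefficients are $(1+o(1))\sqrt{dn}$. Hence the $k$th moment of $(n-2|S|)/\sqrt{dn}$ under $W_f$ tends to the number of closed walks of length $k$ from $0$ in $\mathbb Z$. These are the moments of $2\cos\Theta$ with $\Theta$ uniform on $[0,\pi]$. The claim follows by the method of moments.
\end{proof}

When $d$ is a fixed fraction of $n$, the error term in Theorem~\ref{thm:main} is linear in $n$. It remains open whether Hamming balls determine the threshold in that range.

\begin{problem}\label{prob:circle}
Fix $\alpha,\beta\in(0,1/2)$ satisfying~\eqref{eq:circle}. Do $\VC(f)\le\alpha n$ and $\VC(\cB)\le\beta n$ imply $W_f(\cB)=o(1)$?
\end{problem}

For sensitivity, our bounds leave a gap at the critical point, where they give $\Omega(\sqrt n)$ and $O(n^{2/3})$.

\begin{problem}
Determine the order of growth of $\sigma(n,\lfloor n/2\rfloor)$.
\end{problem}

\end{document}
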